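# Chained-Equations Imputation Achieves the Minimax Rate in High Dimensions Without a Stationary Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple imputation by chained equations (MICE) is a standard way to complete a data matrix before learning from it, but its convergence is poorly understood. *Does MICE converge when there are many variables, and to what?* We answer this question for Gaussian data and the usual Bayesian linear regressions. The chain has no stationary distribution once there are fewer complete rows than variables. At a constant missing rate, this happens when the number of variables $p$ reaches order $\log n$. Nevertheless, the algorithm is accurate in almost linear dimension. Suppose that the missing fraction is below a constant, the dependence satisfies a regularity condition, and $n\gtrsim p^{1+\epsilon}$. After $O(\log(n/p))$ sweeps from mean imputation, the completed matrix is within $O(\sqrt p)$ in operator norm of an exact imputation drawn from the true model. Its covariance attains the complete-data minimax rate $\sqrt{p/n}$, and these guarantees persist for exponentially many sweeps. No sparsity, penalty or sample splitting is used, although each sweep may fit far more than $n$ coefficients.

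## 1 Introduction

Incomplete data are common in medicine, surveys and tabular machine learning, and MICE is one of the most widely used remedies (Raghunathan et al., 2001; van Buuren et al., 2006). It regresses each incomplete variable on all the others, redraws the missing entries from the fitted model, and repeats this sweep. Its theory has lagged behind its use. Liu et al. (2014) single out two questions: when does the algorithm converge to a stationary distribution, and what are its statistical properties? They study the second for a fixed number of variables, assuming that a stationary distribution exists.

Practitioners are advised to include as many variables as possible (Murray, 2018, Section 4.2). With $p$ incomplete variables and $n$ rows, a sweep then fits about $p^2$ coefficients, and often no row is complete. We address both questions in this regime for the normal linear model with $q$ fully observed covariates.

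First, no stationary distribution exists if fewer than $p$ rows are complete, whereas $2p+q-1$ complete rows suffice (Theorem 1). An analysis at stationarity therefore cannot go beyond $p=O(\log n)$ when entries are missing independently at a constant rate.

Second, MICE succeeds far beyond this threshold. If $n\gtrsim(p+q)p^{\epsilon}$, the covariance estimate after $t$ sweeps satisfies
$$
\|\widehat\Sigma_t-\Sigma\|=O_p\Big(\sqrt{\frac{p+q}{n}}+e^{-ct}\Big),\qquad t\le e^{cn}.
$$
Moreover, the law of the imputations is nearly constant between sweeps $C\log n$ and $e^{cn}$ (Theorem 2). To our knowledge, this is the first consistency result for unpenalized MICE with a growing number of variables. It requires a small constant missing fraction, a condition on the partial correlations, and missingness that depends on the data only through the covariates.

The main difficulty is that every regression reuses imputations produced by earlier regressions. When $p^2\gg n$, the coefficient error is large in Frobenius norm. We therefore use that norm only to bound the sensitivity of the algorithm to its Gaussian inputs. Concentration converts sensitivity into operator-norm bounds, and integration by parts controls the bias caused by reuse.

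**Related Works.** Hughes et al. (2014) and Liu et al. (2014) give conditions under which chained equations agree with a joint Bayesian model. Zhu and Raghunathan (2015) study convergence when each row misses at most one value. Zou and Näf (2026) analyze nonparametric MICE at the population level, where sampling error and data reuse do not arise. For joint data augmentation, Schafer (1997) notes that sparse data can make the posterior improper. Li, Qin and Jones (2022) obtain propriety for almost all data from a monotone subpattern, and the existence half of Theorem 1 follows the same reasoning. Lounici (2014) obtains operator-norm covariance bounds by reweighting under independent missingness, without producing imputations.

Balakrishnan, Wainwright and Yu (2017) analyze EM through its population update. Liang et al. (2018) treat penalized imputation in high dimensions, assuming that this update contracts. Under a similar assumption, Kim, Sun and Liang (2026) study an imputation algorithm for neural networks. Their Lemma 5 aggregates the independent errors of many regressions in operator norm by a net argument, so that the dimension replaces the number of coefficients. We use this device in Lemma 2. Here the errors are dependent, and contraction has to be proved.

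## 2 MICE and Its Oracle Surrogate

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_r$ for the operator, Frobenius and Schatten-$r$ norms. The strictly upper and lower triangular parts of $F$ are $F_+$ and $F_-$. Its entrywise absolute value is $\operatorname{abs}(F)$, and $\circ$ is the entrywise product.

Let $U\in\mathbb R^{n\times q}$ be a fully observed matrix of rank $q\ge1$, for example an intercept. The data $X\in\mathbb R^{n\times p}$ have a mask $M$, with $M_{ij}=1$ if $X_{ij}$ is missing. Given $(U,M)$, the rows of $X-U\Gamma$ are independent $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. We condition on $(U,M)$ throughout. Put $O=\mathbf 1\mathbf 1^\top-M$, and let $I_j$ and $O_j$ be the sets of rows in which variable $j$ is missing and observed.

**Algorithm 1 (MICE with Bayesian linear regression).**

*Initialization.* Fill each column with the fitted values from the regression of its observed entries on $U$. Call the result $Z^0$.

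*Sweep $t=1,2,\ldots$* For $j=1,\ldots,p$, let $V$ consist of $U$ and the other $p-1$ current columns.

- **Regression step.** Regress column $j$ on $V$ over the rows $O_j$, obtaining $\hat\beta$ and the residual sum of squares RSS. Draw $\sigma^2=\mathrm{RSS}/\chi^2_{|O_j|-p-q+1}$ and $\beta\sim\mathcal N(\hat\beta,\sigma^2(V_{O_j}^\top V_{O_j})^{-1})$.
- **Imputation step.** Redraw the missing entries of column $j$ from $\mathcal N(V_{I_j}\beta,\sigma^2I)$.

Let $Z^t$ be the matrix after sweep $t$, and let $\widehat\Sigma_t=n^{-1}Z^{t\top}\{I-U(U^\top U)^{-1}U^\top\}Z^t$.

The algorithm commutes with rescaling a column and with adding $U\Gamma$. We choose units in which $\Omega=\Sigma^{-1}$ has unit diagonal. Then $A=I-\Omega$ is the matrix of partial correlations, and its columns are the true regression coefficients. In the analysis we also take $\Gamma=0$ and $U^\top U=nI$.

Let $W=(\Xi^0,\ldots,\Xi^T)$ consist of independent standard Gaussian $n\times p$ matrices, with $X=\Xi^0\Sigma^{1/2}$. A *coefficient matrix* is a vertical stack $[B_+;B_-;G]$, where $B\in\mathbb R^{p\times p}$ has zero diagonal and $G\in\mathbb R^{q\times p}$ is the *covariate block*. Put $\mathbf A=[A_+;A_-;0]$.

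A *parameter* $\theta$ consists of a covariate block $\theta^0=G^0$ and, for $t\ge1$, a triple $\theta^t=(\Theta_1^t,\Theta_2^t,S^t)$ of two coefficient matrices and a diagonal matrix. We write $\|\theta^t\|$ for the largest operator norm of a component. With $V^t=[Z^t,Z^{t-1},U]$, the *process driven by $\theta$* is defined column by column through
$$
\begin{aligned}
Z^0&=O\circ X+M\circ(UG^0),\\
Z^t&=O\circ X+M\circ\{V^t(\mathbf A+\Theta_1^t)+(\Xi^t-V^t\Theta_2^t)(I+S^t)\},\\
R_1^t&=O\circ\{X-V^t(\mathbf A+\Theta_1^t)\},\qquad R_2^t=O\circ(\Xi^t-V^t\Theta_2^t).
\end{aligned}\tag{1}
$$
Algorithm 1 is the process in which $G^0$ holds the initial regression coefficients and, for $a=1,2$,
$$
\Theta_a^te_j\ \text{minimizes}\ |R_a^te_j|,\qquad 1+S^t_{jj}=|R_1^te_j|/|R_2^te_j|.\tag{2}
$$
Indeed, regressing the fresh noise $\Xi^te_j$ on the design produces exactly the independent chi-square and normal draws of the regression step.

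The *oracle* starts from $Y^0=X$ and follows (1) for $t\ge1$ with zero parameter and the same noise. We denote its matrices by $Y^t,V_*^t,R^t_{*a}$. Each of its rows is a Gibbs sampler for the true model, started in equilibrium. After every column update, the oracle matrix therefore has the law of $X$ and agrees with $X$ on the observed entries. In other words, it is an exact imputation.

## 3 Convergence of MICE in High Dimensions

All proofs are given in the Appendix.

### 3.1 Existence of a Stationary Distribution

Fix the observed entries. Let $\mathcal Z$ be the set of completions $Z$ for which every $[U,Z]_{O_j}$ has rank $p+q$, so that all regressions are nondegenerate. Let $n_0$ be the number of complete rows.

**Theorem 1.** *For almost all observed values and every starting point in $\mathcal Z$, the chain stays in $\mathcal Z$ almost surely, and the following hold.*

*(i) If $n_0<p$, it has no stationary distribution on $\mathcal Z$, and $\|\widehat\Sigma_t\|+\|\widehat\Sigma_t^{-1}\|\to\infty$ in probability as $t\to\infty$.*

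*(ii) If $n_0\ge2p+q-1$ and $U$ has rank $q$ on the complete rows, it converges in total variation to a unique stationary distribution.*

**Remark 1.** Let $U$ be an intercept, and let entries be missing independently with a fixed probability $\pi\in(0,1)$. Then $n_0$ is binomial with mean $n(1-\pi)^p$, so stationarity is lost at
$$
p=(1+o(1))\frac{\log n}{\log\{1/(1-\pi)\}}.
$$
For $n=10{,}000$, $p=100$ and $\pi=0.1$, the expected number of complete rows is about $0.27$.

### 3.2 Operator-Norm Consistency

**Assumption 1 (Missing pattern).** For every $j$, $|I_j|\le\rho n$ and $U_{I_j}^\top U_{I_j}\preceq\rho\,U^\top U$.

The pattern is otherwise arbitrary. If $U$ is an intercept, the two conditions coincide.

**Assumption 2 (Dependence).** For some $r\ge2$ and $\kappa\ge2$, either (a) $\|\operatorname{abs}(A)\|\le1-1/\kappa$, or (b) $\|\Sigma\|\le\kappa$ and $\|A\|_r\le\kappa$.

Condition (a) is walk-summability with a margin (Malioutov, Johnson and Willsky, 2006), and it leaves $r$ free. It covers well-conditioned models that are tree-structured or have nonnegative partial correlations. Condition (b) covers the identity with a bounded number of bounded spikes. Neither requires sparsity.

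Let $K=(r\kappa)^b$, where $b$ is a sufficiently large absolute constant. Throughout this subsection, Assumptions 1 and 2 hold, and
$$
\rho\le\frac1K,\qquad n\ge K(p+q)p^{2/r},\qquad T=\lfloor e^{n/K}\rfloor,\qquad\delta=\sqrt{\frac{p+q}{n}}.\tag{3}
$$
Constants $C,C_1,1/c,1/\gamma$ are bounded by fixed powers of $r\kappa$. We first fix them, then choose a small constant $\eta$ with $1/\eta$ bounded in the same way, and finally choose $b$.

We argue by induction over the steps $(t,j)$, $0\le t\le T$, in their order of execution. Let $\theta_\ell$ be the MICE parameter with all columns after the $\ell$th step set to zero, and call the first $\ell$ steps *active*. Let $D^{t,j}$ be the matrix of the $p+q-1$ regressors of step $(t,j)$, with the rows $I_j$ set to zero. Let $\mathcal G_*$ be the event that the oracle satisfies, for all $1\le t\le T$, $j$ and $a$:

- **(G1)** $\|V_*^t\|,\|\Xi^t\|,\|R_{*a}^t\|\le C\sqrt n$.
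- **(G2)** $\|(V_*^t)_{I_j}\|,\|\Xi^t_{I_j}\|\le\eta\sqrt n$.
- **(G3)** The least singular value of $D_*^{t,j}$ is at least $c\sqrt n$.
- **(G4)** $|D_*^{t,j\top}R_{*a}^te_j|\le\eta n$ and $\big||R_{*a}^te_j|-\sqrt n\big|\le\eta\sqrt n$. Also, each initial MICE coefficient vector has norm at most $\eta$.

Below, $H$ denotes any of $Z^t,R_1^t,R_2^t$ in the process driven by $\theta=\theta_\ell$, and $H_*$ is its oracle counterpart. Let $\mathcal G_\ell(\alpha)$ be the event that $\mathcal G_*$ holds, the active steps are well defined, and
$$
\|\theta^t\|\le\alpha,\qquad\|H-H_*\|\le\alpha\sqrt n\qquad\text{for all }t\le T\text{ and all }H.
$$
For a nonnegative sequence $x$, put $[x]_t=\sum_{s=0}^te^{-\gamma(t-s)}x_s$, where $\gamma\le1$ is fixed in Lemma A3. Let $m_{i,s}$ be the norm of row $i$ of $[V^s,\Xi^s,R_1^s,R_2^s]$, or of $U$ if $s=0$.

**Lemma 1 (Sensitivity).** *There is $C_1\ge1$ such that $\mathcal G_\ell(\eta)\subset\mathcal G_{\ell+1}(C_1\eta)$. On $\mathcal G=\mathcal G_\ell(C_1\eta)$:*

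*(i) the maps $W\mapsto\sqrt n\,\theta^t$ and $W\mapsto H$ are $C$-Lipschitz in Frobenius norm;*

*(ii) the derivative along a unit vector supported on row $i$ of $W$ satisfies $\|\partial\theta^t\|_F\le C[m_i]_t/n$.*

We next replace the random parameter by a deterministic one, $\bar\theta$. Bars denote the process that it drives, whose rows are independent. The defect in its population normal equations is
$$
\Psi_a^t=n^{-1}\{(\mathbb E\bar Z^{t\top}\bar R_a^t)_++(\mathbb E\bar Z^{t-1\,\top}\bar R_a^t)_-\}.
$$
Taking a triangular part can multiply an operator norm by order $\log p$, which would force $\rho\to0$. We therefore measure the defect in the norm
$$
N(F)=\inf\{\|\operatorname{abs}(F_1)\|+\|F_2\|_r:F=F_1+F_2\}.
$$
Let $\Pi^t$ be the diagonal projection onto the active columns of sweep $t$.

**Lemma 2 (Reduction to a deterministic parameter).** *Suppose $\mathbb P(\mathcal G^c)\le n^{-2}$. There is a deterministic $\bar\theta$ with zero covariate blocks, zero inactive columns and $\|\bar\theta^t\|\le C_1\eta$ such that:*

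*(i) for every $t$, $H$ and $\tau\ge0$, each of the events*
$$
\mathcal G\cap\{\|\theta^t-\bar\theta^t\|>C(\delta+\tau/\sqrt n)\},\qquad\mathcal G\cap\{\|H-\bar H\|>C(\sqrt n\,\delta+\tau)\}
$$
*has probability at most $e^{-\tau^2}$;*

*(ii) for $t\ge1$, $a=1,2$ and active $(t,j)$,*
$$
N(\Psi_a^t\Pi^t)\le C\delta,\qquad\big|(1+\bar S^t_{jj})^2\,\mathbb E|\bar R_2^te_j|^2-\mathbb E|\bar R_1^te_j|^2\big|\le Cn\delta.\tag{4}
$$

**Lemma 3 (Stability of the population equations).** *Let $\bar\theta$ be deterministic, with zero covariate blocks, zero inactive columns and $\|\bar\theta^t\|\le C_1\eta$. If it satisfies (4), then for every $t$ and every $H$ at time $t$,*
$$
\|\bar\theta^t\|\le C(\sqrt\rho+\delta),\qquad\max_{|v|=1}\mathbb E|(\bar H-H_*)v|^2\le Cn(\sqrt\rho\,e^{-2\gamma t}+\delta^2).
$$

Lemmas 2 and 3 improve $C_1\eta$ back to $\eta$, at an exponentially small cost in probability. This closes the induction and yields our main result.

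**Theorem 2 (Convergence of MICE).** *Suppose Assumptions 1 and 2 and condition (3) hold.*

*(i) For every $t\le T$ and $\tau\ge0$, with probability at least $1-2e^{-\tau^2}-e^{-n/K}$, Algorithm 1 is well defined up to sweep $T$ and*
$$
\frac{\|Z^t-Y^t\|}{\sqrt n}\le K\Big(\sqrt{\frac{p+q}{n}}+e^{-t/K}+\frac{\tau}{\sqrt n}\Big).
$$

*(ii) For every $t\le t'\le T$, two runs $Z,Z'$ on the same data can be coupled so that, with probability at least $1-2e^{-n/K}$,*
$$
\|Z^t-Z'^{\,t'}\|_F\le K\sqrt{np}\,e^{-t/K}.
$$

### 3.3 Recovery of the Covariance and Principal Components

**Corollary 1.** *Fix $r$ and $\kappa$, and let $n\to\infty$ under the conditions of Theorem 2, with $K\log(1/\delta)\le t\le T$. Then $\|\widehat\Sigma_t-\Sigma\|=O_p(\delta)$. All eigenvalues are estimated at this rate. A spectral projection with eigengap $g$ is estimated at rate $\delta/g$ in operator norm.*

**Remark 2 (Optimality).** For $q=O(p)$, the rate is minimax even when no entry is missing. The usual Fano argument applies to $A=h(vv^\top-I/p)$, with $v$ ranging over a packing of $\{\pm p^{-1/2}\}^p$ and $h$ a small multiple of $\sqrt{p/n}$. These models satisfy both parts of Assumption 2.

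**Remark 3 (Dimension).** Under Assumption 2(a), take $r=2/\epsilon$ with $0<\epsilon\le1$. A constant missing fraction is then allowed whenever $n\gtrsim(p+q)p^\epsilon$, whereas the algorithm is undefined for $n<p+q$. For an arbitrary well-conditioned $\Sigma$, Assumption 2(b) holds with $r=\max(2,\log p)$. In that case $K$ is polylogarithmic in $p$, and (3) requires $\rho\le1/\mathrm{polylog}(p)$ and $n\ge(p+q)\,\mathrm{polylog}(p)$.

## 4 Conclusion

Stationarity and statistical accuracy are separate properties of MICE. At a small constant missing rate, the first is lost in logarithmic dimension, while the second persists to almost linear dimension. Between these thresholds, the chain becomes accurate after logarithmically many sweeps, stays accurate for exponentially many, and eventually degenerates.

Our constants are not optimized. Large missing fractions, missingness that depends on incomplete variables, and the validity of Rubin's variance estimate in this regime remain open.

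## References

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Gohberg, I. C., and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Halperin, I. (1962). The product of projection operators. *Acta Scientiarum Mathematicarum*, 23.

Hughes, R. A., White, I. R., Seaman, S. R., Carpenter, J. R., Tilling, K., and Sterne, J. A. C. (2014). Joint modelling rationale for chained equations. *BMC Medical Research Methodology*, 14:28.

Kim, S., Sun, Y., and Liang, F. (2026). Sublinearly structured deep neural networks achieve feature learning consistency for compositional functions. arXiv:2606.23477.

Li, H., Qin, Q., and Jones, G. L. (2022). Convergence analysis of data augmentation algorithms for Bayesian robust multivariate linear regression with incomplete data. arXiv:2212.01712.

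Liang, F., Jia, B., Xue, J., Li, Q., and Luo, Y. (2018). An imputation-regularized optimization algorithm for high dimensional missing data problems and beyond. *Journal of the Royal Statistical Society, Series B*, 80.

Liu, J., Gelman, A., Hill, J., Su, Y.-S., and Kropko, J. (2014). On the stationary distribution of iterative imputations. *Biometrika*, 101. arXiv:1012.2902.

Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20.

Malioutov, D. M., Johnson, J. K., and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7.

Murray, J. S. (2018). Multiple imputation: A review of practical and theoretical findings. *Statistical Science*, 33.

Raghunathan, T. E., Lepkowski, J. M., Van Hoewyk, J., and Solenberger, P. (2001). A multivariate technique for multiply imputing missing values using a sequence of regression models. *Survey Methodology*, 27.

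Schafer, J. L. (1997). *Analysis of Incomplete Multivariate Data*. Chapman and Hall.

van Buuren, S., Brand, J. P. L., Groothuis-Oudshoorn, C. G. M., and Rubin, D. B. (2006). Fully conditional specification in multivariate imputation. *Journal of Statistical Computation and Simulation*, 76.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhu, J., and Raghunathan, T. E. (2015). Convergence properties of a sequential regression multiple imputation algorithm. *Journal of the American Statistical Association*, 110.

Zou, Y., and Näf, J. (2026). A missing guarantee for MICE: Population-level convergence with nonparametric conditionals. arXiv:2612.49031.

# APPENDIX

## A Theoretical Proofs

We use three standard facts about an $L$-Lipschitz real function $f$ of a standard Gaussian vector $W$ (see Boucheron, Lugosi and Massart, 2013; Vershynin, 2018):

- Concentration: $\mathbb P(f>\mathbb Ef+u)\le e^{-u^2/2L^2}$.
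- Poincaré's inequality: $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.
- Integration by parts: $\mathbb E\{f\langle W,w\rangle\}=\mathbb E\langle\nabla f,w\rangle$.

We also use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

Let $P_i=\operatorname{diag}(M_{i1},\ldots,M_{ip})$ and $Q_i=I-P_i$. Bold lowercase letters are row vectors.

### A.1 Useful Lemmas

**Lemma A1.** *Let $F(W)\in\mathbb R^{k\times p}$ be $L$-Lipschitz in Frobenius norm. Each of the following holds with probability at least $1-e^{-\tau^2}$:*
$$
\|F-\mathbb EF\|\le CL(\sqrt{k+p}+\tau),\qquad\|F\|\le2\max_{|v|=1}(\mathbb E|Fv|^2)^{1/2}+CL(\sqrt p+\tau).
$$

*Proof.* Apply concentration to $u^\top Fv$ and to $|Fv|$. Then take a union bound over $1/4$-nets of the unit spheres, which can be chosen with at most $9^k$ and $9^p$ points. ∎

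**Lemma A2.** *The norm $N$ is submultiplicative and invariant under transposition. It satisfies $\|F\|\le N(F)\le p^{1/r}\|F\|$, with equality on the left if $F$ is diagonal or has one nonzero column. Moreover, $N(A),N(\Omega),N(\Sigma)\le C$, and*
$$
N(F_\pm)\le CN(F),\qquad N\Big(\frac1n\sum_iP_iF_i\Big),\ N\Big(\frac1n\sum_iF_iP_i\Big)\le2\sqrt\rho\max_iN(F_i).\tag{A1}
$$

*Proof.* Both norms in the definition of $N$ dominate the operator norm. Submultiplicativity follows from $FF'=F_1F_1'+(F_1F_2'+F_2F')$, and the other elementary properties are immediate. To bound $N(\Sigma)$, use $\Sigma=\sum_kA^k$ in case (a) and $\Sigma=I+\Sigma A$ in case (b).

Triangular truncation does not increase $\|\operatorname{abs}(F)\|$. For $r\ge2$, it increases $\|F\|_r$ by at most an absolute constant times $r$ (Macaev's theorem; Gohberg and Krein, 1970, Chapter III).

Finally, $n^{-1}\sum_iP_iF_i$ is the product of $n^{-1/2}[P_1,\ldots,P_n]$, whose norm is at most $\sqrt\rho$, and the stack of the matrices $n^{-1/2}F_i$. The squared Schatten-$r$ norm of this stack is $\|n^{-1}\sum_iF_i^\top F_i\|_{r/2}\le\max_i\|F_i\|_r^2$. The same argument with $r=\infty$ applies to $\operatorname{abs}(F_i)$. Decompose each $F_i$ optimally and add the two bounds. Transposition handles $F_iP_i$. ∎

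**Lemma A3.** *Let $P$ be a diagonal projection, and suppose $\max_t\|B_\pm^t\|\le c$. The recursion*
$$
\mathbf h^0=\mathbf f^0,\qquad\mathbf h^t=\{\mathbf h^t(A+B^t)_++\mathbf h^{t-1}(A+B^t)_-\}P+\mathbf f^t\tag{A2}
$$
*has the solution $\mathbf h^t=\sum_{s\le t}\mathbf f^s\Phi^{s,t}$, with $\|\Phi^{s,t}\|\le Ce^{-2\gamma(t-s)}$. The same holds with $N$ in place of $\|\cdot\|$ in both hypothesis and conclusion.*

*Proof.* First let $B^t=0$. Put $J=(I-A_+P)^{-1}$ and $L=A_-PJ$. The kernels are $\Phi_0^{0,t}=L^t$ and $\Phi_0^{s,t}=JL^{t-s}$ for $s\ge1$. We show that $N(J)\le C$ and $N(L^k)\le Ce^{-3\gamma k}$.

In case (a), expanding in words in $A_+$ and $A_-$ gives the entrywise bounds $\operatorname{abs}(J)\le\sum_{l\ge0}\operatorname{abs}(A)^l$ and $\operatorname{abs}(L^k)\le\sum_{l\ge k}\operatorname{abs}(A)^l$. These suffice.

In case (b), the symmetric part of $I-A_+$ is $(I+\Omega)/2\succeq I/2$, so $\|PJ\|\le2$. Since $J=I+A_+PJ$, both $\|J-I\|_r$ and $\|L\|_r$ are at most $C$. If $\mathbf h=\mathbf hP$, then $\mathbf h'=\mathbf hL$ results from one sweep of coordinate minimization of $\mathbf h\Omega\mathbf h^\top$. Hence
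$$
\mathbf h\Omega\mathbf h^\top-\mathbf h'\Omega\mathbf h'^\top=|\mathbf h-\mathbf h'|^2,\qquad(\mathbf h-\mathbf h')(I-A_+)P=\mathbf h\Omega P.
$$
As $|\mathbf h\Omega P|^2\ge\kappa^{-1}\mathbf h\Omega\mathbf h^\top$, the quadratic form contracts by a factor $1-c$. Using $L=LP$, we obtain $N(L^k)\le\|L\|_r\|PL^{k-1}\|\le Ce^{-3\gamma k}$ for $k\ge1$.

For general $B^t$, treat the terms containing it as forcing. With $\Phi^{s,s-1}=0$,
$$
\Phi^{s,t}=\Phi_0^{s,t}+\sum_{u=\max(s,1)}^t(\Phi^{s,u}B_+^u+\Phi^{s,u-1}B_-^u)P\,\Phi_0^{u,t}.
$$
In either norm, the finite quantity $x=\max_{s\le t\le T}e^{2\gamma(t-s)}\|\Phi^{s,t}\|$ therefore satisfies $x\le C+x/2$ when $c$ is small. ∎

We will repeatedly use the following consequence of summing a geometric series:
$$
y_t\le C\sum_{s\le t}e^{-2\gamma(t-s)}x_s\ \text{ for all }t\quad\Longrightarrow\quad[y]_t\le C[x]_t.\tag{A3}
$$
Put $\Theta^t=\Theta_1^t-\Theta_2^t(I+S^t)=[B_+^t;B_-^t;G^t]$. Row $i$ of (1) is then an instance of (A2) with $P=P_i$.

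### A.2 Proof of Theorem 1

The complement of $\mathcal Z$ is the zero set of a polynomial that does not vanish at the current state. Each step redraws a block of entries from a density, so the chain stays in $\mathcal Z$ almost surely. Also, $\mathcal Z$ has full Lebesgue measure.

*An invariant measure.* Put $\nu=n-p-q+1\ge1$, and define a measure on the missing entries by
$$
\mu(dZ)=\det([U,Z]^\top[U,Z])^{-\nu/2}\,dZ.
$$
As a function of the missing part $z$ of column $j$, the determinant is proportional to
$$
\mathrm{RSS}+(z-V_{I_j}\hat\beta)^\top\{I+V_{I_j}(V_{O_j}^\top V_{O_j})^{-1}V_{I_j}^\top\}^{-1}(z-V_{I_j}\hat\beta).
$$
The conditional law under $\mu$ is thus multivariate $t$ with $\nu-|I_j|$ degrees of freedom, which is the law drawn by Algorithm 1.

Consequently, step $j$ acts on densities with respect to $\mu$ by conditional averaging. This is a contraction on $L^1(\mu)$ and an orthogonal projection on $L^2(\mu)$. Powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges (Halperin, 1962). Here that intersection consists of the square-integrable constants.

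After one sweep, the chain has a density, which we approximate in $L^1$ by functions in $L^1\cap L^2$. If $\mu$ is finite, this gives convergence in total variation to $\mu/\mu(\mathcal Z)$. If $\mu$ is infinite, the probability of every set of finite measure tends to zero. The sets $\{\|\widehat\Sigma\|+\|\widehat\Sigma^{-1}\|\le k\}$ exhaust $\mathcal Z$. They are bounded because each $U_{O_j}$ has rank $q$, and the density is bounded on them. It remains to show that $\mu$ is infinite in (i) and finite in (ii).

*Part (i).* Let $z$ be the last column of $Z$, and write $[U,Z]=[V,z]$. Integration over $\beta$ shows that the density of $\mu$ is a constant multiple of
$$
\det(V^\top V)^{(1-\nu)/2}\int_{\mathbb R^{p+q-1}}|z-V\beta|^{-n}\,d\beta.
$$
The first factor is bounded away from zero on bounded sets.

For almost all data, every $n_0\times n_0$ minor of the complete rows of $X$ is nonzero. Since $n_0<p$, these rows annihilate a vector $v$ with $v_p=1$ and no zero coordinate. Every other row has a missing entry, so we can choose a completion with $Zv=0$.

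The map $(Z,\beta)\mapsto z-V\beta\in\mathbb R^n$ vanishes at this completion and $\beta=(0,-v_1,\ldots,-v_{p-1})$. Its derivative there is onto: the missing entries control the incomplete rows, and $\beta$ controls the complete ones. By the submersion theorem, $\mu(\mathcal Z)$ is at least a positive multiple of $\int|y|^{-n}dy$ over a neighborhood of zero in $\mathbb R^n$. This integral is infinite.

*Part (ii).* Integrate out all $p$ entries of each incomplete row in turn. Let $(u,z)$ be the row and $F$ the Gram matrix of the remaining rows, which is positive definite for almost all complete rows. The determinant lemma and the Schur complement formula give, for $k>p$,
$$
\int_{\mathbb R^p}\det\{F+(u,z)^\top(u,z)\}^{-k/2}dz=\text{const}\cdot\det(F)^{-(k-1)/2},
$$
where the constant depends only on $U$, $k$ and $p$. The smallest exponent needed is $k=n_0-p-q+2>p$, so the full integral is finite. By Fubini's theorem, $\mu$ is finite for almost all observed values. ∎

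### A.3 Proof of Lemma 1

*One more step.* Work on $\mathcal G_\ell(\eta)$, and let step $\ell+1$ be $(t,j)$. If $t=0$, the new column has norm at most $\eta$ by (G4).

If $t\ge1$, the two regression responses are the current vectors $R_a^te_j$. Comparison with the oracle shows that $D^{t,j}$ has least singular value at least $c\sqrt n$ and that $|D^{t,j\top}R_a^te_j|\le C\eta n$. The new coefficient columns therefore have norm at most $C\eta$. The new residual norms are $\sqrt n\{1+O(C\eta)\}$, so $|S^t_{jj}|\le C\eta$.

The change in $Z$ solves (A2), with forcing only at time $t$ and of Frobenius norm at most $C\eta\sqrt n$. By Lemma A3 and (1), every $H$ changes by at most $C\eta\sqrt n$. This proves the inclusion.

*Part (i).* Take $W,W'\in\mathcal G$, and write $dF=F-F'$ for the difference of corresponding quantities. Put
$$
\zeta_t=\|dZ^t\|_F,\qquad\phi_t=\|d\theta^t\|_F,\qquad\omega_t=\|dX\|_F+\|d\Xi^t\|_F.
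$$
The rows of $dZ$ solve (A2) with forcing
$$
\big\{O\circ dX+M\circ(d\Xi^t(I+S^t))\big\}+M\circ(V'^{\,t}d\Theta^t+\Xi'^{\,t}dS^t).\tag{A4}
$$
At $t=0$, the two terms are $O\circ dX$ and $M\circ(U\,dG^0)$. Column $j$ of the second term involves only the rows $I_j$. By (G2) and the definition of $\mathcal G$, this term has Frobenius norm at most $C\eta\sqrt n\,\phi_t$. Hence
$$
[\zeta]_t\le C[\omega]_t+C\eta\sqrt n\,[\phi]_t.\tag{A5}
$$

Next, put $F_1=O\circ\{dX-dV^t(\mathbf A+\Theta_1'^{\,t})\}$ and $F_2=O\circ(d\Xi^t-dV^t\Theta_2'^{\,t})$. Then $dR_a^t=F_a-O\circ(V^td\Theta_a^t)$.

Subtract the two normal equations of an active step. The free coordinates of $d\Theta_a^te_j$, multiplied by $D^{t,j\top}D^{t,j}\succeq cnI$, form a subvector of $(V^{t\top}F_a+dV^{t\top}R_a'^{\,t})e_j$. Summing squares over $j$ gives
$$
\|d\Theta_a^t\|_F\le\frac Cn\|V^{t\top}F_a+dV^{t\top}R_a'^{\,t}\|_F\le\frac C{\sqrt n}(\omega_t+\zeta_t+\zeta_{t-1}).\tag{A6}
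$$
Thus $\|dR_a^t\|_F\le C(\omega_t+\zeta_t+\zeta_{t-1})$. All residual columns have norm between $\sqrt n/2$ and $2\sqrt n$, so (2) gives the same bound for $\sqrt n\|dS^t\|_F$. Also $\sqrt n\,\phi_0\le C\omega_0$. Therefore
$$
\sqrt n\,[\phi]_t\le C([\omega]_t+[\zeta]_t).\tag{A7}
$$
Combining (A5) and (A7), with $\eta$ small, proves (i).

*Part (ii).* The active steps are smooth in a neighborhood of $\mathcal G$, and the same identities hold for derivatives. Split $\partial Z$ according to the two terms of (A4). The first part is supported on row $i$ and has norm at most $C$ at every time. Let $\zeta_t$ now be the Frobenius norm of the second part, so that $[\zeta]_t\le C\eta\sqrt n[\phi]_t$.

Terms supported on row $i$ contribute at most $Cm_{i,t}$ to the middle norm in (A6). They also contribute at most $Cm_{i,t}/n$ to $\|\partial S^t\|_F$, because the normal equations give
$$
\partial|R_a^te_j|=(R_a^te_j)^\top F_ae_j\big/|R_a^te_j|.
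$$
Hence $\phi_t\le Cm_{i,t}/n+C(\zeta_t+\zeta_{t-1})/\sqrt n$, and directly $\phi_0\le Cm_{i,0}/n$. It follows that $[\phi]_t\le C[m_i]_t/n+C\eta[\phi]_t$, which proves (ii). ∎

### A.4 Proof of Lemma 2

*Step 1: Extension.* Replacing $W$ by $-W$ changes the signs of $H$, $H_*$ and the covariate blocks of $\theta$. It leaves the other blocks unchanged. Thus $\mathcal G=-\mathcal G$.

Extend $\theta^t$ from $\mathcal G$ by Kirszbraun's theorem. Project the extension onto the convex set of parameters with the prescribed zero pattern and norm at most $C_1\eta$. Then average it with its image under the sign symmetry. The result $\tilde\theta^t$ is $C/\sqrt n$-Lipschitz, equals $\theta^t$ on $\mathcal G$, and has odd covariate blocks.

Put $\bar\theta=\mathbb E\tilde\theta$ and $x_s=\|\tilde\theta^s-\bar\theta^s\|$. Lemma A1 gives the first claim of (i), as well as
$$
\mathbb E\,[x]_t^2\le C\delta^2.\tag{A8}
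$$

*Step 2: Fixed parameters.* Fix $H$ at time $t$. For a fixed parameter $\theta$, row $i$ of $H$ is an affine function of row $i$ of $W$. Let $\Lambda_i(\theta)$ be the matrix of its linear part. We claim that
$$
\|\Lambda_i(\tilde\theta)\|,\|\Lambda_i(\bar\theta)\|\le C,\qquad\|\Lambda_i(\tilde\theta)-\Lambda_i(\bar\theta)\|\le C[x]_t,\qquad\|\mathbb E\Lambda_i(\tilde\theta)-\Lambda_i(\bar\theta)\|\le C\delta^2.\tag{A9}
$$
To see this, feed a fixed unit input and zero covariates to the two row processes. By Lemma A3, their trajectories $\tilde{\mathbf z}^s,\bar{\mathbf z}^s$ are bounded by $C$. Their difference solves (A2) at $\bar\theta$, with forcing
$$
\{\tilde{\mathbf z}^s(\tilde B^s-\bar B^s)_++\tilde{\mathbf z}^{s-1}(\tilde B^s-\bar B^s)_-+\boldsymbol\xi^s(\tilde S^s-\bar S^s)\}P_i.
$$
This has norm at most $Cx_s$, which gives the second bound.

Now replace $\tilde{\mathbf z}$ by $\bar{\mathbf z}$ and drop the quadratic term in $\tilde B^s-\bar B^s$. The forcing becomes linear in $\tilde\theta-\bar\theta$ and hence has mean zero. The error in the solution is at most
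$$
C\sum_{s\le t}e^{-2\gamma(t-s)}x_s[x]_s\le C[x]_t^2.
$$
Together with (A8), this proves (A9) for $Z^t$. Substitution in (1) proves it for the residuals.

In particular, $\bar H$ is linear and $C$-Lipschitz in $W$. The map $H-\bar H$ on $\mathcal G$ therefore has an odd $C$-Lipschitz extension $\Delta$.

*Step 3: Fluctuations.* Fix a unit vector $v$. Lipschitz maps that agree on $\mathcal G$ have the same derivative almost everywhere on $\mathcal G$. There, the chain rule gives
$$
\nabla(\Delta v)_i=\{\Lambda_i(\tilde\theta)-\Lambda_i(\bar\theta)\}v+g_i.\tag{A10}
$$
The first term lies in the coordinates of row $i$ of $W$, and $g_i$ accounts for the dependence through $\theta$. By (A4) and Lemma A3, for any direction $w$,
$$
|\langle g_i,w\rangle|\le C\sum_{s\le t}e^{-2\gamma(t-s)}m_{i,s}\|\partial_w\theta^s\|_F.
$$
The two parts of Lemma 1 now yield
$$
|g_i|\le\frac{C[m_i]_t}{\sqrt n},\qquad|\langle g_i,w\rangle|\le\frac{C[m_i]_t^2}{n}\quad\text{for unit }w\text{ supported on row }i.\tag{A11}
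$$
On $\mathcal G$ we have $\sum_im_{i,s}^2\le Cn(p+q)$, and hence $\sum_i[m_i]_t^2\le Cn(p+q)$. Off $\mathcal G$, each gradient has norm at most $C$. Since $\mathbb E\Delta=0$, Poincaré's inequality gives
$$
\mathbb E|\Delta v|^2\le Cn\,\mathbb E[x]_t^2+C(p+q)+Cn\,\mathbb P(\mathcal G^c)\le Cn\delta^2.\tag{A12}
$$
The second bound of Lemma A1 completes (i).

*Step 4: Bias.* Let $H'$ be another of the matrices, with extension $\Delta'$, and let $|v'|=1$. Then $(\bar H'v')_i=\langle W,w_i\rangle$, where $w_i$ is deterministic, supported on row $i$, and of norm at most $C$. Integration by parts gives
$$
\mathbb E(\Delta v)^\top\bar H'v'=\sum_i\mathbb E\langle\nabla(\Delta v)_i,w_i\rangle.
$$
Insert (A10). Its first term contributes at most $Cn\delta^2$, by the last bound in (A9). Its second contributes at most $C(p+q)$, by (A11). The corrections from $\mathcal G^c$ total at most $Cn\mathbb P(\mathcal G^c)$. By (A12), we also have $|\mathbb E(\Delta v)^\top\Delta'v'|\le Cn\delta^2$.

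Thus $\tilde H=\bar H+\Delta$ satisfies $\|\mathbb E\tilde H^\top\tilde H'-\mathbb E\bar H^\top\bar H'\|\le Cn\delta^2$. Moreover, $\tilde H=H$ on $\mathcal G$, and $\mathbb E\|\tilde H\|^4\le Cn^2$ by Lemma A1. Applying the Cauchy–Schwarz inequality on $\mathcal G^c$ gives
$$
\|\mathbb E(H^\top H'\mathbf 1_{\mathcal G})-\mathbb E\bar H^\top\bar H'\|\le Cn\delta^2.\tag{A13}
$$

*Step 5: Normal equations.* On $\mathcal G$, the active columns of $(Z^{t\top}R_a^t)_+$ and $(Z^{t-1\,\top}R_a^t)_-$ vanish. By (A13), Lemma A2 and (3),
$$
N(\Psi_a^t\Pi^t)\le Cp^{1/r}\delta^2\le C\delta.
$$
For an active step, we also have $(1+S_{jj}^t)^2|R_2^te_j|^2=|R_1^te_j|^2$ on $\mathcal G$. Take expectations over $\mathcal G$. Replacing $S^t_{jj}$ by $\bar S^t_{jj}$ costs at most $Cn\,\mathbb Ex_t\le Cn\delta$. Then (A13) gives the second part of (4). ∎

### A.5 Proof of Lemma 3

Drop the bars from the parameter, and write $\Theta_a^t=[(B_a^t)_+;(B_a^t)_-;0]$. Let $\varepsilon_t$ be the sum of the $N$-norms of the four triangular blocks and of $S^t$, with $\varepsilon_0=0$. Suppose first that $\max_t\varepsilon_t\le c_0$, where $c_0\le1/2$ is small enough for Lemma A3 to apply in the norm $N$.

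*Row errors.* For a random row $\mathbf v=\mathbf x_iF_0+\sum_{s\ge1}\boldsymbol\xi_i^sF_s$ with deterministic coefficients, put $\langle\mathbf v\rangle=\sum_sN(F_s)$. Then $N(\mathbb E\mathbf v^\top\mathbf v')\le C\langle\mathbf v\rangle\langle\mathbf v'\rangle$. By Lemma A3, all rows of $\bar H$ and $H_*$ satisfy $\langle\cdot\rangle\le C$.

Suppress the row index, and put $\mathbf h^t=\bar{\mathbf z}^t-\mathbf y^t$. This difference solves (A2), with
$$
\mathbf f^0=-\mathbf xP,\qquad\mathbf f^t=(\mathbf y^tB_+^t+\mathbf y^{t-1}B_-^t+\boldsymbol\xi^tS^t)P.
$$
Thus $\lambda_t=\max_i\langle\mathbf h_i^t\rangle$ satisfies
$$
[\lambda]_t\le Ce^{-\gamma t}+C[\varepsilon]_t.\tag{A14}
$$

*Parameter errors.* The residual rows decompose as
$$
\bar{\mathbf r}_a^t=\mathbf r_a^\circ-(\mathbf h^tF+\mathbf h^{t-1}F')Q,\qquad\mathbf r_a^\circ=\mathbf r_{*a}^t-\{\mathbf y^t(B_a^t)_++\mathbf y^{t-1}(B_a^t)_-\}Q,\tag{A15}
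$$
where $F,F'$ do not depend on the row and have $N$-norm at most $C$.

Observe that $\mathbf h=\mathbf hP$ and $\mathbf hFQ=\mathbf hPF-\mathbf hFP$. After a fixed matrix is taken outside the average over rows, (A1) applies to every second moment containing one of these terms. Replacing $(\bar{\mathbf z},\bar{\mathbf r}_a)$ by $(\mathbf y,\mathbf r_a^\circ)$ therefore changes each averaged second moment by at most $C\sqrt\rho(\lambda_t+\lambda_{t-1})$ in the norm $N$.

After this replacement, the moments are explicit. On the rows $O_j$, the oracle regressors have covariance $\Sigma_{-j,-j}$, and the oracle residual is an independent standard normal. Put $\pi_j=|O_j|/n\ge1/2$. For $k\ne j$, entry $(k,j)$ of $\Psi_a^t$ becomes $-\pi_j(\Sigma B_a^t)_{kj}$. Also, $n^{-1}\mathbb E|\bar R_a^te_j|^2$ becomes $\pi_j\{1+(B_a^{t\top}\Sigma B_a^t)_{jj}\}$.

Let $E$ be the off-diagonal part of $\Sigma B_a^t$. Its inactive columns vanish, so (4) gives
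$$
N(E)\le C\delta+C\sqrt\rho(\lambda_t+\lambda_{t-1}).
$$
Since $B_a^t$ has zero diagonal and $\Omega$ has unit diagonal,
$$
B_a^t=\Omega E-\Omega\operatorname{diag}(\Omega E).
$$
The triangular parts of $B_a^t$ thus obey the same bound as $E$. The second part of (4) then gives this bound for $N(S^t)=\max_j|S^t_{jj}|$. Hence $[\varepsilon]_t\le C\delta+C\sqrt\rho[\lambda]_t$. Combining this with (A14), and using that $\rho$ is small, we obtain
$$
[\varepsilon]_t\le C(\delta+\sqrt\rho\,e^{-\gamma t}),\qquad[\lambda]_t\le C(\delta+e^{-\gamma t}).\tag{A16}
$$

*Removing the supposition.* Start from the zero parameter and restore the columns of $\bar\theta$ one step at a time. Each truncated parameter satisfies (4) for its own active steps, because the equations of a step do not involve later steps. Restoring one step increases $\max_t\varepsilon_t$ by at most $5C_1\eta\le c_0/2$. Whenever $\max_t\varepsilon_t\le c_0$, (A16) improves it to $c_0/2$. By induction, (A16) holds for $\bar\theta$.

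The bound on $\|\bar\theta^t\|$ follows. By (A1), the averaged covariance of $\mathbf h^t$ has norm at most $C\sqrt\rho\,\lambda_t^2$. By (A15), that of $\bar{\mathbf r}_a^t-\mathbf r_{*a}^t$ has norm at most $C\varepsilon_t^2+C\sqrt\rho(\lambda_t+\lambda_{t-1})^2$. Inserting (A16) completes the proof. ∎

### A.6 Proof of Theorem 2 and Corollary 1

*The oracle event.* The oracle matrices are linear and $C$-Lipschitz in $W$. Lemma A1 with $\tau=c\eta\sqrt n$ gives (G1) and (G2).

For (G3), the Gaussian part of the design has at least $n/2$ independent $\mathcal N(0,\Sigma_{-j,-j})$ rows. Its least singular value is at least $c\sqrt n$ outside probability $2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1). The covariate part has least singular value at least $\sqrt{n/2}$. By Lemma A1, the cross product of the two parts has norm at most $Cn(\delta+\eta)$, which proves (G3).

Given the design, the oracle residual is standard Gaussian on $O_j$. Concentration gives (G4), including the bound on the initial coefficients. Altogether,
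$$
\mathbb P(\mathcal G_*^c)\le CpTe^{-c\eta^2n}.
$$

*The induction.* Suppose $\mathcal G=\mathcal G_\ell(C_1\eta)$ satisfies $\mathbb P(\mathcal G^c)\le n^{-2}$. Apply Lemmas 2 and 3, and apply Lemma A1 to $\bar H-H_*$. On $\mathcal G$, outside events of probability $e^{-\tau^2}$ and $2e^{-\tau^2}$ respectively,
$$
\|\theta^t\|\le C\Big(\sqrt\rho+\delta+\frac\tau{\sqrt n}\Big),\qquad\frac{\|H-H_*\|}{\sqrt n}\le C\Big(\rho^{1/4}e^{-\gamma t}+\delta+\frac\tau{\sqrt n}\Big).\tag{A17}
$$
For $\tau=c\eta\sqrt n$ and $K$ large, both right-hand sides are at most $\eta$. Hence
$$
\mathbb P\{\mathcal G_\ell(C_1\eta)\setminus\mathcal G_\ell(\eta)\}\le7(T+1)e^{-c\eta^2n}.
$$
For $\ell=0$, the parameter is zero, so Lemmas 3 and A1 give the same bound for $\mathcal G_*\setminus\mathcal G_0(\eta)$.

Using $\mathcal G_\ell(\eta)\subset\mathcal G_{\ell+1}(C_1\eta)$, induction over the $p(T+1)$ steps now gives
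$$
\mathbb P\{\mathcal G_\ell(\eta)^c\}\le Cp(T+1)^2e^{-c\eta^2n}\le\min(n^{-2},e^{-n/K}).
$$
The last inequality holds for large $b$, because $n\ge K$, $p\le n$ and $T\le e^{n/K}$. It also justifies the hypothesis of Lemma 2 at each stage. At the last step, $\theta_\ell$ is the MICE parameter, and (A17) proves part (i).

*The coupling.* Let sweep $s$ of the first run use the noise of sweep $s+t'-t$ of the second, for $1\le s\le t$. With probability at least $1-2e^{-n/K}$, each run lies in its own final event $\mathcal G_\ell(\eta)$.

Compare the aligned sweeps as in the proof of Lemma 1(i). Now $dX=d\Xi^s=0$. The forcing at time zero is the difference of the two current matrices, whose Frobenius norm is at most $C\sqrt{np}$. With $\phi_0=0$, (A5) and (A7) become
$$
[\zeta]_t\le C\sqrt{np}\,e^{-\gamma t}+C\eta\sqrt n[\phi]_t,\qquad\sqrt n[\phi]_t\le C[\zeta]_t.
$$
Since $\eta$ is small, part (ii) follows.

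*The corollary.* The residual cross-product matrix of $Y^t$ on $U$ is Wishart with scale $\Sigma$ and $n-q$ degrees of freedom. Divided by $n$, it is within $O_p(\delta)$ of $\Sigma$. Replacing $Y^t$ by $Z^t$ changes it by at most
$$
n^{-1}(2\|Y^t\|+\|Z^t-Y^t\|)\,\|Z^t-Y^t\|=O_p(\delta).
$$
The remaining claims follow from Weyl's inequality and the Davis–Kahan theorem. ∎
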